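\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{\textbf{#1}}: }
\newcommand{\done}{\hfill$\blacksquare$\par}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Exact Recovery of Random Deep Sparse Models with Real Weights at Nearly Linear Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the deep sparse coding model, sparse codes pass through a cascade of sparse dictionaries and then through a dense one. Ba showed that the dictionaries can be learned in a forward sequence, given accurate initial guesses, if each layer has about the square of the number of units of the next. This limits the depth to the double logarithm of the width. We show that additive growth is enough. We consider noiseless data, an incoherent overcomplete last dictionary, and dimensions within a constant factor of one another. The codes and sparse layers are random, with real weights bounded away from zero and infinity, and with sparsity $s$ between a polylogarithm and a small power of the width. If each layer has $s^K$ more units than the next, for a constant $K$, then a polynomial-time algorithm recovers all layers to any accuracy, without initial guesses or known supports. It needs only $s^K$ more samples than there are units in the deepest layer. A network of width $r$ can thus be learned at depth $r/\mathrm{polylog}(r)$. For continuous weights, a parameter count shows that this depth is optimal up to the polylogarithmic factor. The algorithm alternates between least squares and a semidefinite program that selects a surrogate for the kernel of the unknown layer. Its analysis rests on an isometry property of the kernel of a nearly square sparse random matrix.
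\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ deep} ReLU network can be read as an inference procedure for a cascade of sparse coding models~\cite{papyan}. Ba~\cite{ba} used this reading to ask how much data it takes to learn a hierarchy of transformations, and which architectures can be learned. In his model the data are
\[
Y=A^{(L)}\cdots A^{(1)}X,
\]
where $X$ and all dictionaries except $A^{(L)}$ are sparse, and $A^{(\ell)}$ has $r_\ell$ columns. Building on~\cite{altmin}, he analyzed two algorithms, both of which need a good initial guess for every dictionary. The forward algorithm needs about $r_1^2$ samples and $r_\ell\gtrsim r_{\ell+1}^2$, so that $L=O(\log\log r_1)$. The backward algorithm needs the product of the sparsity levels to stay below the width, so that $L=O(\log r_1)$ once columns have two or more nonzeros.

Greater depth has been reached with discrete weights. Neyshabur and Panigrahy~\cite{np} factor products of $\tilde O(r^{1/6})$ random sparse sign matrices of order $r$. Arora et al.~\cite{abgm} give related layerwise methods for nonlinear networks with sparse hidden layers. A discrete layer can be rounded to its exact value and removed. A real-valued layer cannot, and any error left in it is amplified when later layers are inverted. One therefore wants to solve for each layer to arbitrary accuracy without knowing the remaining ones.

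That task is a shallow dictionary-learning problem with $r_{\ell+1}$ atoms and $r_\ell$ samples. For $r$ atoms, $O(r\log r)$ samples suffice for square dictionaries~\cite{sww,adamczak,bn}. Overcomplete dictionaries are treated in~\cite{altmin,agm,aan} with at least that many. With a good initial guess and a constant fraction of nonzeros, $O(r)$ samples suffice for orthogonal dictionaries~\cite{liang}. But a requirement of even $1.01r$ samples would make the widths grow geometrically, and would leave the depth logarithmic. To go much deeper, the ratio of samples to atoms has to be almost exactly one. The sparse factor is then nearly square and badly conditioned.

We solve the problem in this regime. Our results assume noiseless data, an incoherent overcomplete $A^{(L)}$, and comparable dimensions. The sparse factors are random, with weights bounded away from zero and infinity, and with sparsity $s$ between a polylogarithm and a small power of the width. After fixing notation in Section~\ref{sec:not}, we make the following contributions.

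\smallskip
\noindent\textbf{Dictionary learning with few spare samples.} In Section~\ref{sec:shallow} we recover a model with $r$ atoms from $r+s^K$ samples in polynomial time, where $K$ is a constant. For polylogarithmic $s$, this is $r+\mathrm{polylog}(r)$.

\smallskip
\noindent\textbf{An additive law for the widths.} In Section~\ref{sec:deep} we prove our main result. The whole deep model can be recovered in polynomial time, with no initial guess, from $r_1+s^K$ samples if $r_\ell\ge r_{\ell+1}+s^K$ for all $\ell<L$. This allows depth $r_1/\mathrm{polylog}(r_1)$. We know of no earlier efficient guarantee for this model with continuous weights at polynomial depth.

\smallskip
\noindent\textbf{A lower bound of the same form.} For continuous weights, the widths must grow by at least $s/2$ per layer on average, whatever the algorithm. So the additive law is right up to the exponent of $s$.

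\smallskip
\noindent\textbf{An isometry property for sparse kernels.} In Section~\ref{sec:rand} we show that the kernel of an $r\times(r+s^K)$ sparse random matrix detects every change of its nonzero entries other than a rescaling of the rows. The resulting signal largely avoids the badly conditioned directions of the matrix.

\smallskip
We conclude in Section~\ref{sec:disc}. The longer proofs are in the appendix.

\section{Notation}\label{sec:not}

We write $\|B\|$ and $\|B\|_F$ for the spectral and Frobenius norms, $B^+$ for the pseudoinverse, and $\proj(B)$ for the orthogonal projector onto the row space of $B$. For an index set $J$, $B_J$ consists of the columns in $J$, and $B_{JJ}$ is a principal submatrix. The entrywise product is $\circ$. For $\Phi\succeq0$ we use the seminorm
\[
\|B\|_\Phi=\|B\Phi^{1/2}\|_F .
\]
Two constants $\alpha\in(0,1/2)$ and $M\ge1$ are fixed throughout. Unless we say otherwise, $c$, $C$ and implied constants depend only on them. The symbol $o(1)$ refers to $r\to\infty$ with all constants fixed, uniformly in everything else. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O_k(r^{-k})$ for every $k$. Polynomially many such events hold simultaneously w.o.p. We put $\eta=\log^{-10}r$.

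\section{Shallow Dictionary Learning with Few Spare Samples}\label{sec:shallow}

\subsection{Shallow sparse generative model}

Let $\xi$ be a real random variable with mean zero, variance one and $1/M\le|\xi|\le M$. The algorithms do not need to know its law.

\begin{defn}
An $r\times n$ matrix is \emph{$s$-sparse random} if its entries are independent, and each is distributed as $\xi/\sqrt s$ with probability $s/r$ and is zero otherwise. An orthogonal projector $Q$ on $\R^r$ is \emph{incoherent} if $\alpha/2\le Q_{ii}\le1-\alpha/2$ and $|Q_{ii'}|\le\log^{-10}r$ for all $i\ne i'$.
\end{defn}

In this section, for a constant $K\ge40$, we assume
\begin{equation}\label{eq:regime}
\alpha n\le d\le(1-\alpha)r,\qquad \log^{100}r\le s\le r^{1/(3K)},\qquad n\ge r+s^K .
\end{equation}
Let $X$ be $r\times n$ and $s$-sparse random, with rows $x_i$ and row supports $S_i$. Let $Q=UU^\T$ be a fixed incoherent projector, where $U\in\R^{r\times d}$ has orthonormal columns. It describes the row space of the unknown dictionary. Let $\Lambda$ be a fixed diagonal matrix with $\|\Lambda-I\|\le\eta$. It will account for the scaling of hidden units in the deep model. Put
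\[
Z=X\Lambda,\qquad \Pi=\proj(U^\T Z),\qquad \bar Z=\Gamma^{-1}Z,
\]
where the diagonal matrix $\Gamma$ holds the row norms of $Z$. If $Y=AZ$ and $\proj(A)=Q$, then $\Pi=\proj(Y)$. We use the data only through $\Pi$, so the conditioning of $A$ affects only the precision to which $Y$ is needed.

\subsection{Alternating over surrogate kernels}

Write $\Pi=DZ$. The identity $\Pi v=0$ for $v\in\ker Z$ involves no knowledge of $D$, and the equations $Zv=0$ are linear in the entries of $Z$. If we knew the kernel, we could solve for those entries. We cannot simply use the kernel of an estimate of $Z$, because the initial error may be far larger than the smallest singular value of $Z$.

Algorithm~\ref{alg:one} instead searches over all positive semidefinite matrices $\Phi$ that share two isometry properties with the true kernel. Both properties are linear matrix inequalities in $\Phi$, so the search is a semidefinite program. The constants $\tau,\beta,\theta$ depend only on $\alpha$ and $M$, and are chosen in Appendix~\ref{app:one}.

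\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A symmetric estimate $\hat\Pi$ of $\Pi$, the parameters $r,d,s$, and an accuracy $\epsilon$}
Join columns $j\ne j'$ if $|\hat\Pi_{jj'}|>1/(s\log r)$. For each joined pair, form the set of columns joined to at least $s/2$ common neighbors of the pair. Keep the distinct sets of size at most $3sn/(2r)$ as row supports.\;
For each support $S$, set the diagonal of $\hat\Pi_{SS}(I-\hat\Pi_{SS})^{-1}$ to zero. Its top unit eigenvector, padded with zeros, is a row of $X_0$.\;
Put $W=\tau^2(X_0X_0^\T+\tau^2I)^{-1}$ and $\tilde D=\tau^{-2}\hat\Pi X_0^\T W$. Let $\mathcal T$ be the space of matrices whose $i$th row is supported in the $i$th support and is orthogonal to the $i$th row of $X_0$, for every $i$.\;
Let $\mathcal K$ be the set of $\Phi\succeq0$ with $\tr\Phi\le n^2$ such that $\|\tilde D\Delta\|_\Phi\ge\beta\|\Delta\|_F$ and $\|W^{1/2}\Delta\|_\Phi\le\theta\|\Delta\|_F$ for all $\Delta\in\mathcal T$.\;
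\For{$t=0$ \KwTo $\lceil\log_2(r/\epsilon)\rceil$}{
Find $\Phi_t\in\mathcal K$ that minimizes $\|W^{1/2}X_t\|_\Phi$ to within $\epsilon$.\;
$X_{t+1}=\argmin_{X'\in X_0+\mathcal T}\|\hat\Pi-\tilde DX'\|_{\Phi_t}$.\;
}
Normalize the rows of the last iterate to get $\hat Z$. Let $\hat Q$ project onto the top $d$ right singular vectors of $\hat\Pi\hat Z^+$.\;
\KwOut{$(\hat Z,\hat Q)$}
\caption{Recovery of one layer}\label{alg:one}
\end{algorithm}

The ridge estimate $\tilde D$ of the dictionary is never updated. It is wrong in the badly conditioned directions, and $W$ records which directions these are. The following deterministic lemma explains why this error leaves no bias.

\begin{lem}[Contraction]\label{lem:contract}
Suppose that $\|\hat\Pi-D_*X_*\|\le\epsilon$, where $X_*\in X_0+\mathcal T$ and $(D_*-\tilde D)^\T(D_*-\tilde D)\preceq\kappa^2W$. Suppose that $\theta\le\beta/(4\kappa)$, and that some $\Phi_*\in\mathcal K$ satisfies $X_*\Phi_*=0$. Then
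\[
\|X_{t+1}-X_*\|_F\le\tfrac12\|X_t-X_*\|_F+(\kappa+n)\epsilon/\beta .
\]
\end{lem}

\begin{IEEEproof}
Let $\Delta=X_t-X_*\in\mathcal T$. Comparing $\Phi_t$ with $\Phi_*$ gives
\[
\|W^{1/2}X_t\|_{\Phi_t}\le\|W^{1/2}X_t\|_{\Phi_*}+\epsilon=\|W^{1/2}\Delta\|_{\Phi_*}+\epsilon\le\theta\|\Delta\|_F+\epsilon .
\]
Since $\Phi_t\in\mathcal K$, the triangle inequality gives $\|W^{1/2}X_*\|_{\Phi_t}\le2\theta\|\Delta\|_F+\epsilon$. Hence
\[
\|\hat\Pi-\tilde DX_*\|_{\Phi_t}\le\|(D_*-\tilde D)X_*\|_{\Phi_t}+n\epsilon\le2\kappa\theta\|\Delta\|_F+(\kappa+n)\epsilon .
\]
By the normal equations, $\tilde D(X_{t+1}-X_*)\Phi_t^{1/2}$ is an orthogonal projection of $(\hat\Pi-\tilde DX_*)\Phi_t^{1/2}$. Its Frobenius norm is at least $\beta\|X_{t+1}-X_*\|_F$, and the claim follows.
\end{IEEEproof}

The iterates may depend on the data in any way. Randomness is needed only to verify the hypotheses of the lemma once, for the true model.

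\begin{thm}[Recovery of one layer]\label{thm:one}
There is $K=K(\alpha,M)$ such that, in the setting above and for large $r$, the following holds with probability at least $1-r^{-8}$. The singular values of $X$ lie in $[1/r,C]$. For every $\epsilon\in(0,r^{-10}]$ and every symmetric $\hat\Pi$ with $\|\hat\Pi-\Pi\|\le\epsilon$, Algorithm~\ref{alg:one} runs in time polynomial in $r$ and $\log(1/\epsilon)$, and
\[
\|\hat Z-\Sigma\bar Z\|\le r^4\epsilon,\qquad\|\hat Q-\proj(U^\T\Gamma\Sigma^\T)\|\le r^4\epsilon
\]
for a signed permutation matrix $\Sigma$. On the same event, this holds after any signed permutation of the columns of $Z$.
\end{thm}

\head{Remark 1}Line 1 follows the correlation-graph approach of~\cite{agm,aan}, and working with the row space of the data goes back to~\cite{sww}. Optimizing over objects that share a checkable property with the truth is a familiar idea in robust estimation. For example,~\cite{chengge} uses it to reweight the observations in matrix completion. The new step is to apply it to the kernel of the unknown factor.

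\section{Deep Sparse Representations with Additive Growth}\label{sec:deep}

\subsection{Deep sparse generative model}

Following~\cite{ba}, we write $A^{(0)}$ for the matrix of codes, so that
\[
Y=A^{(L)}A^{(L-1)}\cdots A^{(0)},\qquad A^{(\ell)}\in\R^{r_{\ell+1}\times r_\ell}.
\]
Here $r_0=n$ is the number of samples and $r_{L+1}=d$ is their dimension. Let $A^{(\ell\to L)}=A^{(L)}\cdots A^{(\ell)}$.

Rescaling or permuting hidden units does not change $Y$. To fix the scale, let $\Gamma_0=I$, and let the diagonal matrix $\Gamma_{\ell+1}$ hold the row norms of $A^{(\ell)}\Gamma_\ell$. The \emph{normalized factors} are
\[
\bar A^{(\ell)}=\Gamma_{\ell+1}^{-1}A^{(\ell)}\Gamma_\ell\quad(0\le\ell<L),\qquad\bar A^{(L)}=A^{(L)}\Gamma_L .
\]
Their product is $Y$, and the sparse ones have unit rows.

\subsection{Learning the model by forward factorization}

Algorithm~\ref{alg:deep} removes the layers in the same order as the forward algorithm of~\cite{ba}. Only a subspace is passed from one stage to the next.

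\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An approximation $\hat Y$ of $Y$, the widths, the sparsity levels, and an accuracy $\epsilon$}
Put $\hat Q_0=\proj(\hat Y)$ and $\epsilon_0=\epsilon n^{-C_1L}$, for a large constant $C_1$.\;
\For{$\ell=0$ \KwTo $L-1$}{
Run Algorithm~\ref{alg:one} on $\hat Q_\ell$ with parameters $r_{\ell+1},d,s_\ell$ and accuracy $n^{4\ell}\epsilon_0$. Call the output $(\hat A^{(\ell)},\hat Q_{\ell+1})$.\;
}
$\hat A^{(L)}=\hat Y(\hat A^{(0)})^+\cdots(\hat A^{(L-1)})^+$.\;
\KwOut{$\hat A^{(0)},\ldots,\hat A^{(L)}$}
\caption{Forward factorization through row spaces}\label{alg:deep}
\end{algorithm}

With $K$ as in Theorem~\ref{thm:one}, we make the following assumptions.
\begin{itemize}
\item[(A1)] \textbf{Sparse factors}: $A^{(0)},\ldots,A^{(L-1)}$ are independent, and $A^{(\ell)}$ is $s_\ell$-sparse random.
\item[(A2)] \textbf{Last dictionary}: $A^{(L)}$ is fixed, its $d$ singular values lie in $[1/n,n]$, and $\proj(A^{(L)})$ is incoherent.
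\item[(A3)] \textbf{Comparable dimensions}: $\alpha n\le d\le(1-\alpha)r_L$.
\item[(A4)] \textbf{Sparsity}: $\log^{100}n\le s_\ell\le n^{1/(4K)}$ for $0\le\ell<L$.
\item[(A5)] \textbf{Samples and widths}: $r_\ell\ge r_{\ell+1}+s_\ell^K$ for $0\le\ell<L$.
\end{itemize}
A standard Gaussian $A^{(L)}$ satisfies A2 with high probability. The depth is limited only through A3 and A5. The hidden representations are not required to be sparse.

The analysis in~\cite{ba} uses the restricted isometry property of the products $A^{(\ell\to L)}$, with a bound that worsens at every layer. The following substitute does not worsen.

\begin{thm}[Incoherence of product matrices]\label{thm:prod}
Under A1--A5, w.o.p.\ all the projectors $\proj(A^{(\ell\to L)})$, $0\le\ell\le L$, have rank $d$ and are incoherent.
\end{thm}

We can now state the main result.

\begin{thm}[Recovery of the deep model]\label{thm:main}
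Under A1--A5, for $n\ge n_0(\alpha,M)$, the following holds with probability at least $1-n^{-6}$. For every $\epsilon\in(0,1)$ and every $\hat Y$ with $\|\hat Y-Y\|\le\epsilon n^{-CL}$, Algorithm~\ref{alg:deep} runs in time polynomial in $n$ and $\log(1/\epsilon)$, and
\[
\|\hat A^{(\ell)}-\Sigma_{\ell+1}\bar A^{(\ell)}\Sigma_\ell^\T\|\le\epsilon,\qquad0\le\ell\le L .
\]
Here the $\Sigma_\ell$ are signed permutation matrices, and $\Sigma_0$ and $\Sigma_{L+1}$ are identities.
\end{thm}

Recovery is exact in the sense that the same $n$ samples serve for every $\epsilon$. Within A1--A4, the theorem gives a simple design rule: add $s^K$ units per layer, and take $s^K$ more samples than the deepest layer has units. For example, let $\alpha=1/4$, $d=\lceil n/4\rceil$, $s_\ell=s=\log^{100}n$ and $r_\ell=n-\ell\lceil s^K\rceil$. The theorem then applies with
\[
L=\Big\lfloor\frac{n}{2\lceil s^K\rceil}\Big\rfloor=\frac{n}{\mathrm{polylog}(n)} .
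\]
The sparse layers of this network carry $n^2/\mathrm{polylog}(n)$ real parameters, and all of them are recovered from fewer than $n^2$ observed numbers.

\head{A lower bound on the growth of the widths}The next result extends the usual counting bound for shallow dictionary learning, found for instance in~\cite{kmz}.

\begin{thm}[Additive growth is necessary]\label{thm:lower}
Assume A1 and A4, with $L\le n$ and $n\ge r_1\ge\cdots\ge r_L\ge d\ge\alpha n$. Suppose that $\xi$ has a density, and that $A^{(L)}$ has a density and is independent of the other factors. If
\[
\sum_{\ell=0}^{L-1}(r_\ell-r_{\ell+1})<\frac12\sum_{\ell=0}^{L-1}s_\ell ,
\]
then every estimator recovers the normalized factors exactly, up to signed permutations, with probability $o(1)$. This holds even if it is given $Y$ exactly, along with all supports.
\end{thm}

The left side is less than $n$, so recovery with common sparsity $s$ requires $L\le2n/s$. The depth in the example is therefore optimal up to a polylogarithmic factor.

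\head{Some limitations of Theorem~\ref{thm:main}}The theorem concerns noiseless data. It uses $O(L\log n+\log(1/\epsilon))$ bits of each observation. The constants, including $K$ and the exponent $100$, are far from practical. Our model also differs from that of~\cite{ba}, which fixes the number of nonzeros in each column, permits weights near zero, and does not impose A3. Finally, A5 constrains every layer, while Theorem~\ref{thm:lower} constrains only the average.

\section{Row Spaces and Kernels of Sparse Random Matrices}\label{sec:rand}

\subsection{The row space}

The first result shows that one sparse layer preserves incoherence and is visible in the entries of $\Pi$.

\begin{lem}\label{lem:init}
In the setting of Section~\ref{sec:shallow}, w.o.p.\ $\Pi$ has rank $d$ and is incoherent. With probability $1-O(r^{-9})$, for every symmetric $\hat\Pi$ with $\|\hat\Pi-\Pi\|\le r^{-10}$, line 1 of Algorithm~\ref{alg:one} returns exactly the sets $S_i$, and $\|X_0-\Sigma\bar Z\|=o(1)$ for a signed permutation matrix $\Sigma$.
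\end{lem}

\subsection{The kernel}

The second result supplies the matrix $\Phi_*$ of Lemma~\ref{lem:contract}.

\begin{thm}[Kernel isometry]\label{thm:kernel}
For every $\vartheta>0$ there are $\tau\in(0,1)$ and $K\ge40$ with the following property. Let $\log^{100}r\le s\le r^{1/(3K)}$ and $g=\lceil s^K\rceil$. Let $X$ be $r\times(r+g)$ and $s$-sparse random, let $P$ project onto $\ker X$, and put $\Phi=(r/g)P$. Let $Q$ be a fixed incoherent projector on $\R^r$. With probability $1-O_\vartheta(r^{-9})$, the following hold for all $\Delta$ whose rows $\Delta_i$ are supported in the sets $S_i$:
\begin{enumerate}
\item[(a)] $XX^\T\succeq r^{-2}I$ and $\|\Delta\|_\Phi\le2\|\Delta\|_F$;
\item[(b)] $\|Q\Delta\|_\Phi^2=\sum_iQ_{ii}\dist^2(\Delta_i,\R x_i)+o(1)\|\Delta\|_F^2$;
\item[(c)] $\|\tau(XX^\T+\tau^2I)^{-1/2}\Delta\|_\Phi\le\vartheta\|\Delta\|_F$.
\end{enumerate}
\end{thm}

Part (c) is the delicate one. The kernel, the badly conditioned directions and the support of $\Delta$ all come from the same matrix, and $\Delta$ may depend on all three. We first prove a local law near the spectral origin, by the resolvent method used for sparse matrices in~\cite{ekyy,chelop} and at the hard edge in~\cite{cms}. We then count walks to show that, after two exceptional families of perturbations are removed, the spectral weight of $\Delta P$ is controlled by the Marchenko--Pastur law. That law has no atom at zero. Using polynomial test functions to limit spectral concentration on a tree-like graph is in the spirit of~\cite{bl}.

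\section{Discussion}\label{sec:disc}

Under our assumptions, depth has a small additive cost in width and no further cost in the number of samples. For polylogarithmic sparsity, efficient recovery reaches the largest identifiable depth, up to logarithmic factors. Two facts make this possible. The row space of a long product stays incoherent, however badly conditioned the product becomes. And a kernel of dimension $\mathrm{poly}(s)$ pins down a layer exactly, without reference to the layers that remain.

Several questions are left open. The true exponent in the width law lies between $1$ and $K$. Layers of equal width have no kernel, so they need a different method. Our analysis is asymptotic and we have run no experiments. In particular, we do not know whether a first-order method, such as training an auto-encoder, can replace the semidefinite program.

\appendices

\section{Probabilistic Tools}

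We use the Chernoff, Bernstein, matrix Bernstein, Hanson--Wright and Davis--Kahan inequalities in their standard forms~\cite{hdp}. Assume~\eqref{eq:regime}. Then w.o.p.\ every column of $X$ has $(1+o(1))s$ nonzeros and squared norm $1+o(1)$. Every row has $(1+o(1))sn/r$ nonzeros and squared norm $n/r+o(1)$. If $x$ has independent entries distributed as those of $X$, and $w$ is fixed, Bernstein's inequality gives w.o.p.
\begin{equation}\label{eq:bern}
|x^\T w|\le C\log^2r\,\big(r^{-1/2}\|w\|_2+s^{-1/2}\|w\|_\infty\big).
\end{equation}
We quote two further results.

\head{Spectrum universality~\cite{bvh}}Let $B=B_0+\sum_kB_k$ be symmetric of order $N$, where $B_0$ is fixed and the $B_k$ are independent, symmetric and centered, with $\|B_k\|\le\varrho$. Let $\sigma^2=\|\mathbb E(B-B_0)^2\|$ and $\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(B-B_0)w\rangle|^2$. Consider the Gaussian matrix with the same mean and covariance as $B$. With probability at least $1-Ne^{-t}$, the Hausdorff distance between the two spectra is at most
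\begin{equation}\label{eq:univ}
C\big(\sigma_*t^{1/2}+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t\big).
\end{equation}

\head{Sums along a random permutation~\cite[Cor.~10.3]{mackey}}Let $(B_{ik})_{i,k\le m}$ be symmetric matrices of order $N$ with sum zero and norms at most $\varrho$. Put $\sigma^2=\|\sum_{i,k}B_{ik}^2\|/m$. For a uniform permutation $\pi$, the largest eigenvalue of $\sum_iB_{i\pi(i)}$ exceeds $t$ with probability at most $N\exp(-ct^2/(\sigma^2+\varrho t))$. Suppose instead that $0\preceq B_{ik}\preceq\varrho I$ and $N\le r^{C}$. Centering the array and using $B_{ik}^2\preceq\varrho B_{ik}$, we get w.o.p.
\begin{equation}\label{eq:perm}
\Big\|\sum_iB_{i\pi(i)}\Big\|\le\frac2m\Big\|\sum_{i,k}B_{ik}\Big\|+C\varrho\log^2r .
\end{equation}

\begin{lem}[Sampling]\label{lem:sample}
Let $E$ be a fixed symmetric matrix of order between $r/2$ and $Cr$. Suppose that its entries are $O(1)$ and its rows have squared norm at most $r/s^{15}$. Let $\mu=\max_{k\ne l}|E_{kl}|$.
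\begin{enumerate}
\item[(a)] Let $S$ contain each index independently with a common probability $O(s^2/r)$, and possibly one fixed index as well. Then w.o.p.\ $\sum_{k\ne l\in S}|E_{kl}|=O(\mu\log^4r+1/s)$.
\item[(b)] For $x$ as in~\eqref{eq:bern}, w.o.p.\ $x^\T Ex=r^{-1}\tr E+O(\eta)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
We have $|S|=O(s^2)$ w.o.p. Call a pair $k\neq l$ heavy if $|E_{kl}|>s^{-5}$. The other pairs contribute $O(1/s)$. Each index has at most $r/s^5$ heavy partners, so w.o.p.\ it has at most $\log^2r$ of them in $S$. Condition on $|S|$ and reveal its elements in random order, with the fixed index first. Given its predecessors, an element has a heavy partner among them with probability $O(s^{-3})$. So w.o.p.\ at most $\log^2r$ elements do, and $S$ contains at most $\log^4r$ heavy pairs. This proves (a).

In (b), the off-diagonal terms total $O(s^{-1}\log^4r)$ by (a). The diagonal sum is within $O(s^{-1/2}\log r)$ of its mean by Bernstein's inequality.
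\end{IEEEproof}

The \emph{graph of $X$} is the bipartite graph on its rows and columns with an edge for each nonzero entry.

\begin{lem}[Short cycles]\label{lem:cycles}
Fix $h$, and suppose that $s^h\le\sqrt r$. With probability $1-O_h(r^{-9})$, every vertex of the graph of $X$ lies on $O_h(1)$ cycles of length at most $h$.
\end{lem}

\begin{IEEEproof}
Choose such cycles through a vertex one at a time, each with an edge not used before. If this stops within $20$ steps, all of them lie in a set of $20h$ edges. Otherwise there is a connected subgraph with $e\le20h$ edges and at most $e-19$ vertices. The expected number of these is $O_h(r^{-19}s^{20h})=O_h(r^{-9})$.
\end{IEEEproof}

\begin{lem}[Whitening]\label{lem:white}
We have $\|X\|\le C$ w.o.p. Let $Z'$ be $Z$ with at most one fixed row and $O(s)$ fixed columns deleted. Let $V$ be fixed with $d$ orthonormal columns, and put $B=V^\T Z'$ and $\rho=r/(n-d)$. For fixed unit vectors $w,w'$, w.o.p.\ the $d$ singular values of $B$ lie in $[c,C]$ and
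\[
w^\T(BB^\T)^{-1}w'=\rho\,w^\T w'+O(\eta).
\]
\end{lem}

\begin{IEEEproof}
A perturbation of $B$ of norm $O(\eta)$ preserves the conclusions, so take $\Lambda=I$. By polarization, take $w'=w$. The Gaussian counterpart $B_{\rm g}$ of $B$ is $d\times n'$, where $n'=n-O(s)$, with independent $\mathcal N(0,1/r)$ entries. It satisfies both conclusions. The first follows from~\cite[Cor.~5.35]{versh}. The second holds because $w^\T(B_{\rm g}B_{\rm g}^\T)^{-1}w$ has the law of $r/\chi^2_{n'-d+1}$. Put
\[
\mathcal L_\lambda(B)=\begin{pmatrix}-\lambda ww^\T&B\\B^\T&-I\end{pmatrix}.
\]
Apply~\eqref{eq:univ} with one summand per entry of $X$. Here $\varrho\le M/\sqrt s$, $\sigma=O(1)$ and $\sigma_*=O(r^{-1/2})$, and we take $t=\log^2r$. So w.o.p.\ the spectra of $\mathcal L_\lambda(B)$ and $\mathcal L_\lambda(B_{\rm g})$ are within $\eta$ of each other.

The eigenvalues of $\mathcal L_0(B)$ are $-1$ and $(-1\pm\sqrt{1+4\sigma_k^2})/2$, where the $\sigma_k$ are the $d$ singular values of $B$. This transfers the bounds on the singular values. The same comparison with $X$ in place of $B$ gives $\|X\|\le C$.

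It follows that $\|\mathcal L_0^{\pm1}\|\le C$. The upper left block of $\mathcal L_0^{-1}$ is $(BB^\T)^{-1}$. By the Sherman--Morrison formula, $\mathcal L_{1/\rho}(B)$ has an eigenvalue of size $O(\eta)$ if and only if $1-\rho^{-1}w^\T(BB^\T)^{-1}w=O(\eta)$. This holds for $B_{\rm g}$, and hence for $B$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:init}}

The rank is $d$ by Lemma~\ref{lem:white}. For a set $J$ of columns, put
\[
G^J=U(U^\T Z_{J^c}Z_{J^c}^\T U)^{-1}U^\T,\qquad F=Z_J^\T G^JZ_J .
\]
The Woodbury identity gives $\Pi_{JJ}=F(I+F)^{-1}$, or equivalently $F=\Pi_{JJ}(I-\Pi_{JJ})^{-1}$.

\head{Pairs of columns}Let $J=\{j,j'\}$. The matrix $G^J$ is independent of $Z_J$. By Lemma~\ref{lem:white}, it has bounded norm and equals $\rho Q+O(\eta)$ entrywise. Its diagonal entries therefore lie in $[c,C]$, and the others are $O(\eta)$. Lemma~\ref{lem:sample} gives
\[
F_{jj}=\frac d{n-d}+O(\eta),\qquad F_{jj'}=\sum_iG^J_{ii}Z_{ij}Z_{ij'}+O(s^{-1}\log^{-6}r).
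\]
Two columns share at most $\log^2r$ rows w.o.p. Hence $\Pi_{jj}=d/n+o(1)$ and $\Pi_{jj'}=F_{jj'}/\det(I+F)=O(s^{-1}\log^2r)$. So $\Pi$ is incoherent. Moreover, line 1 joins two columns if they share exactly one row, and does not join them if they share none.

\head{Supports}Apply Lemma~\ref{lem:cycles} with $h=6$. It has three consequences.
\begin{enumerate}
\item A column in $S_i$ is joined to all but $O(1)$ members of $S_i$, since each other exception gives a $4$-cycle through that column.
\item A column outside $S_i$ is joined to $O(1)$ members of $S_i$, since any two such members lie on a cycle of length $4$ or $6$ through $i$.
\item Two columns share $O(1)$ rows, and two rows share $O(1)$ columns.
\end{enumerate}
Take a joined pair $j,j'$, and let $S$ be the union of the sets $S_i$ that contain both. A common neighbor outside $S$ gives a $6$-cycle through $j$. So the set of common neighbors differs from $S$ in $O(1)$ elements, and the set formed in line 1 is exactly $S$. The size test keeps it precisely when the pair shares one row. Every $S_i$ arises in this way.

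\head{Values}Condition on row $i$ of $X$ and take $J=S_i$. Row $i$ of $Z_{J^c}$ is zero. Let $u_i$ be row $i$ of $U$. Deleting it from $U$ leaves a matrix $V(I-u_iu_i^\T)^{1/2}$, where $V$ has orthonormal columns and $\|u_i\|^2\le1-\alpha/2$. Lemma~\ref{lem:white} gives $\|G^J\|\le C$ and
\[
G^J_{kl}=\rho\Big(Q_{kl}+\frac{Q_{ki}Q_{il}}{1-Q_{ii}}\Big)+O(\eta).
\]
Again the diagonal entries lie in $[c,C]$ and the others are $O(\eta)$. Write $F=\sum_{k,l}G^J_{kl}z_kz_l^\T$, where the $z_k$ are the rows of $Z_J$. The rows $z_k$ with $k\ne i$ are independent of each other and of $G^J$. Each is nonzero with probability $O(s^2/r)$. W.o.p.\ each has at most $\log^2r$ nonzeros, and at most $\log^2r$ of them have more than one.

By Lemma~\ref{lem:sample}(a), the terms with $k\ne l$ have total norm $O(\log^{-6}r)\cdot O(s^{-1/2}\log r)$. The terms with $k=l\ne i$ form a diagonal matrix, up to an error of norm $O(s^{-1}\log^4r)$. The diagonal of $z_iz_i^\T$ is $O(1/s)$. Deleting the diagonal of a matrix at most doubles its norm. So deleting the diagonal of $F$ leaves $G^J_{ii}z_iz_i^\T+o(s^{-1/2})$ in spectral norm. Since $\|F\|\le C$, using $\hat\Pi$ in place of $\Pi$ adds $O(r^{-10})$.

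By the Davis--Kahan theorem, each row of $X_0$ has error $o(s^{-1/2})$, up to sign. A matrix with at most $2s$ nonzeros per column has norm at most $\sqrt{2s}$ times its largest row norm, by Cauchy--Schwarz. Hence $\|X_0-\Sigma\bar Z\|=o(1)$.\done

\section{Proof of Theorem~\ref{thm:kernel}}

Here $n=r+g$ and $g\le2r^{1/3}$. So w.o.p.\ all rows and columns of $X$ have norm $1+o(1)$ and at most $2s$ nonzeros.

\subsection{A resolvent estimate}

For $a\in[\sqrt g/r,1]$, put $b=a+g/r$ and
\[
H=\begin{pmatrix}0&X\\-X^\T&0\end{pmatrix},\qquad\omega=\begin{pmatrix}aI&0\\0&bI\end{pmatrix},\qquad R=(\omega+H)^{-1}.
\]
These matrices are indexed by the vertices of the graph of $X$. The diagonal blocks of $R$ are
\[
R_{\rm row}=b(XX^\T+abI)^{-1},\qquad R_{\rm col}=a(X^\T X+abI)^{-1},
\]
and $|R_{vw}|=|R_{wv}|$. From $R+R^\T=2R^\T\omega R$ we get $\|R\|\le1/a$ and
\begin{equation}\label{eq:ward}
\sum_wR_{wv}^2\le R_{vv}/a .
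\end{equation}
Let $R^A$ be the corresponding inverse after a set $A$ of vertices is deleted, and let $H_v$ be row $v$ of $H$. For $w,y\ne v$, block inversion gives
\begin{equation}\label{eq:schur}
\frac1{R_{vv}}=\omega_{vv}+H_v^\T R^vH_v,\qquad R_{vy}=-R_{vv}\sum_wH_{vw}R^v_{wy},\qquad R^v_{wy}=R_{wy}-\frac{R_{wv}R_{vy}}{R_{vv}} .
\end{equation}

\begin{lem}\label{lem:local}
For $a=\sqrt g/r$ and every $A$ of bounded size, w.o.p.\ $R^A=I+O(\eta)$ entrywise.
\end{lem}

\begin{IEEEproof}
First let $A=\emptyset$. Call $a$ good if all entries of $R$ have modulus at most $4$ and all diagonal entries are at least $1/8$. By~\eqref{eq:schur} and $\|R\|,\|R^v\|\le1/a$, the value $a=1$ is good w.o.p.

Suppose that $a$ is good. Then $R^v$ has bounded entries, and by~\eqref{eq:ward} its rows have squared norm $O(r/\sqrt g)\le r/s^{15}$. These are properties of $R^v$ alone, which is independent of $H_v$. So Lemma~\ref{lem:sample}(b) and~\eqref{eq:bern} apply, outside an event of probability $O_k(r^{-k})$ for every $k$. Put $m_1=r^{-1}\tr R_{\rm row}$ and $m_2=r^{-1}\tr R_{\rm col}$. By~\eqref{eq:ward} and~\eqref{eq:schur}, deleting $v$ changes them by $O(g^{-1/2})$. For rows $i$, columns $j$ and $v\ne y$, we obtain
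\[
1/R_{ii}=a+m_2+O(\eta),\qquad1/R_{jj}=b+m_1+O(\eta),\qquad R_{vy}=O(\eta).
\]
Averaging the first relation gives $m_1(a+m_2)=1+O(\eta)$. The matrix $X^\T X$ has the eigenvalues of $XX^\T$ and $g$ more zeros. Hence $bm_2-am_1=g/r$, that is,
\begin{equation}\label{eq:trace}
m_2=1+(a/b)(m_1-1).
\end{equation}
So $m_2$ lies between $m_1$ and $1$. It follows that $m_1,m_2\le1+O(\eta)$, and then that $m_1\ge1/2-O(\eta)$. All diagonal entries of $R$ therefore lie in $[0.4,2.1]$.

Since $\|dR/da\|\le r^2$, all values in our range within $r^{-3}$ of $a$ are then good. Induction along a grid of mesh at most $r^{-3}$ reaches $a=\sqrt g/r$ w.o.p. There $a$, $b$ and $a/b$ are $O(\eta)$, so $m_1$, $m_2$ and all diagonal entries are $1+O(\eta)$. For general $A$ the argument is the same, with an error $O(1/g)$ in~\eqref{eq:trace}.
\end{IEEEproof}

From now on $a=\sqrt g/r$, so that $b=(1+g^{-1/2})g/r$. Note that
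\begin{equation}\label{eq:dom}
P/b\preceq R_{\rm col}.
\end{equation}

\subsection{Flatness of the kernel, and part (a)}

Let $P^i$ be the kernel projector after row $i$ is deleted. By~\eqref{eq:dom} for that matrix, the entries of $P^i/b$ are at most $2$ in modulus. Its rows have squared norm at most $2/b$, and its trace is at least $g/b$. Lemma~\ref{lem:sample}(b) gives $x_i^\T P^ix_i\ge(1-O(\eta))b$. The left side is the squared distance from $x_i$ to the span of the other rows. So $X$ has full row rank and
\begin{equation}\label{eq:inv}
b\,[(XX^\T)^{-1}]_{ii}\le1+O(\eta).
\end{equation}
Summing over $i$ gives $XX^\T\succeq r^{-2}I$. The same reasoning applies after a bounded number of vertices is deleted.

Let $y$ be column $j$ of $X$, and let $X'$ consist of the other columns. The matrix $E=b(X'X'^\T)^{-1}-R^j_{\rm row}$ is positive semidefinite and independent of $y$. Its diagonal is $O(\eta)$, by~\eqref{eq:inv} and Lemma~\ref{lem:local}. On the support of $y$, it therefore has trace and Frobenius norm $O(s\eta)$. Conditionally on that support, the Hanson--Wright inequality gives $y^\T Ey=O(\eta\log^2r)$ w.o.p. Also $y^\T R^j_{\rm row}y=1+O(\eta)$ by Lemma~\ref{lem:sample}(b). Hence
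\[
\frac{P_{jj}}b=\frac1{b+b\,y^\T(X'X'^\T)^{-1}y}=1+O(\eta\log^2r).
\]
The positive semidefinite matrix $R_{\rm col}-P/b$ thus has diagonal $O(\eta\log^2r)$. So $P/b=I+O(\eta\log^2r)$ entrywise, and the same holds for $P^i/b$.

Since $P^i$ is independent of $S_i$, Lemma~\ref{lem:sample}(a) gives $\|P^i_{S_iS_i}/b-I\|=O(\eta\log^6r)=o(1)$. Finally, $P=P^i-P^ix_ix_i^\T P^i/(x_i^\T P^ix_i)$. Restricting $x_i$ to $S_i$, we conclude that
\begin{equation}\label{eq:block}
\big\|\Phi_{S_iS_i}-(I-x_ix_i^\T/\|x_i\|^2)\big\|=o(1),\qquad\Phi_{jj}=1+o(1).
\end{equation}
Since $\|\Delta\|_\Phi^2=\sum_i\Delta_i^\T\Phi\Delta_i$, part (a) follows.

\subsection{Part (b)}

We have $\|Q\Delta\|_\Phi^2=\sum_{i,k}Q_{ik}\Delta_i^\T\Phi\Delta_k$. By~\eqref{eq:block}, the terms with $i=k$ give the claimed expression. It remains to show that the block matrix with blocks $Q_{ik}\Phi_{S_iS_k}$ for $i\ne k$, and zero diagonal blocks, has norm $o(1)$.

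Write $\Phi=N^\T N$ with $N\in\R^{g\times n}$ and $NN^\T=(r/g)I$, and let $N_i=N_{S_i}$. Then
\[
\|N_i\|\le2,\qquad\sum_iN_iN_i^\T\preceq(2sr/g)I .
\]
Permuting the rows of $X$ changes neither its law nor its kernel. So we may fix $X$ and bound the matrix $\mathcal O$ with off-diagonal blocks $Q_{\pi(i)\pi(k)}N_i^\T N_k$, where $\pi$ is a uniform permutation. For each fixed $l$,~\eqref{eq:perm} and $\sum_kQ_{kl}^2\le1$ give w.o.p.
\begin{equation}\label{eq:first}
\Big\|\sum_{i:\pi(i)\ne l}Q_{\pi(i)l}^2N_iN_i^\T\Big\|\le C(s/g+\eta^2\log^2r)\le C\eta^2\log^2r .
\end{equation}

Fix a set $\mathcal I$ of $\lfloor r/2\rfloor$ rows, and condition on the restriction of $\pi$ to $\mathcal I$. Write $Q=UU^\T$ with $U^\T U=I$, and let $u_l$ be the rows of $U$. The matrix $\Psi=[u_{\pi(i)}\otimes N_i]_{i\in\mathcal I}$ has norm at most $2$. For $k\notin\mathcal I$ and $l\notin\pi(\mathcal I)$, put $V_{kl}=\Psi^\T(u_l\otimes N_k)$. Dropping terms in~\eqref{eq:first} shows that $\|V_{kl}\|^2\le C\eta^2\log^2r$ w.o.p., and this bound depends only on the values we conditioned on. Also
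\[
\sum_{k,l}V_{kl}V_{kl}^\T\preceq(2sr/g)\Psi^\T\Psi\preceq(8sr/g)I .
\]
A second use of~\eqref{eq:perm} gives, w.o.p.,
\[
\|\mathcal O_{\mathcal I\mathcal I^c}\|^2=\Big\|\sum_{k\notin\mathcal I}V_{k\pi(k)}V_{k\pi(k)}^\T\Big\|\le C(s/g+\eta^2\log^4r)=o(1).
\]
By Markov's inequality, w.o.p.\ this holds for all but a fraction $1/r$ of the sets $\mathcal I$. For every $\mathcal I$, the block $\mathcal O_{\mathcal I\mathcal I^c}$ is a product of two matrices of the form $\Psi$, so its norm is at most $4$. Finally, $\mathcal O$ is the average over $\mathcal I$ of these blocks, padded with zeros, times a scalar that is at most $4$. So $\|\mathcal O\|=o(1)$.

\subsection{Moments}

Let $\nu$ be the Marchenko--Pastur law on $[0,4]$. It has a density, and its $p$th moment is the Catalan number $\mathrm{Cat}_p$. Let $\zeta(\Delta)$ be the vector of all row sums and column sums of $\Delta\circ X$. In this subsection, constants may depend on $p$.

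\begin{lem}\label{lem:moment}
Fix an integer $p\ge0$, and let $K\ge\max(40,5p+10)$. With probability $1-O(r^{-9})$, every $\Delta$ supported in the support of $X$ satisfies
\[
\tr\big(\Delta^\T(XX^\T)^p\Delta R_{\rm col}\big)=(\mathrm{Cat}_p+o(1))\|\Delta\|_F^2+O(\|\zeta(\Delta)\|^2).
\]
\end{lem}

\begin{IEEEproof}
\emph{Step 1: expansion in paths.} For a path $\gamma=(v_0,\ldots,v_m)$ of distinct vertices outside $A$, put
\[
\mathrm{wt}^A(\gamma)=\prod_{k<m}(-H_{v_kv_{k+1}})\prod_{k\le m}R_{v_kv_k}^{A\cup\{v_0,\ldots,v_{k-1}\}} .
\]
Let $E^{A,t}_{vy}$ be $R^A_{vy}$ minus the total weight of such paths from $v$ to $y$ with fewer than $t$ edges. For $t\ge1$ we have $E^{A,t}_{yy}=0$. For $v\ne y$,~\eqref{eq:schur} gives
\[
E^{A,t}_{vy}=-R^A_{vv}\sum_{w\notin A}H_{vw}E^{A\cup\{v\},t-1}_{wy}.
\]
The vector $E^{A\cup\{v\},t-1}_{\cdot\,y}$ is independent of $H_v$. Let $A$ have bounded size, and let $t\le t_0=4p+8$. By~\eqref{eq:ward}, Lemma~\ref{lem:local} and a count of the paths ending at $y$, this vector has Euclidean norm $O(a^{-1/2}+s^{t/2})=O(r^{1/2}g^{-1/4})$ w.o.p. We start from $E^{A,0}=R^A$ and apply~\eqref{eq:bern} inductively. This gives, w.o.p.,
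\[
|E^{A,t}_{vy}|=O(s^{-t/4}+g^{-1/5}).
\]
In particular, $E^{\emptyset,t_0}$ has entries $O(s^{-p-2})$.

The trace in the lemma equals $\sum\Delta_{ij}[(XX^\T)^p]_{ii'}\Delta_{i'j'}R_{j'j}$. The absolute row sums of $(XX^\T)^p$ are $O(s^p)$, and each $i'$ admits at most $2s$ choices of $j'$. Using $2|\Delta_{ij}\Delta_{i'j'}|\le\Delta_{ij}^2+\Delta_{i'j'}^2$, we see that the remainder $E^{\emptyset,t_0}$ contributes $O(1/s)\|\Delta\|_F^2$.

What is left is a sum over closed walks. Such a walk crosses an edge $e$ from $j$ to $i$, takes $2p$ steps to $i'$, crosses an edge $e'$ to $j'$, and returns to $j$ along a path with $2q<t_0$ edges. Put $m=p+q$. The weight of the walk is $(-1)^q(1+O(\eta))\Delta_e\Delta_{e'}$ times the entries of $X$ along the other $2m$ steps. Its modulus is $O(s^{-m})(\Delta_e^2+\Delta_{e'}^2)$.

\emph{Step 2: reduction to trees.} Call a closed walk of length $2m+2$ a double tree if it crosses each edge of a tree exactly twice. We claim that $O(s^m)$ closed walks of this length use a given edge at a given step, and that only $O(s^{m-1})$ of them are not double trees.

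Apply Lemma~\ref{lem:cycles} with $h=6p+10$, which is allowed because $s\le r^{1/(3K)}$. Build the walk step by step, starting with the given edge. There are $O(1)$ ways to continue along an edge that was used before or that lies on a cycle of length at most $h$. Call any other step free. It has at most $2s$ choices. Its edge is a bridge of the graph traced by the walk, so the walk crosses it at least twice. If the traced graph has a cycle, at least four steps are not on bridges, so at most $m-1$ steps are free. If it is a tree, at most $m$ steps are free, with equality only for a double tree. This proves the claim.

So the walks that are not double trees contribute $O(1/s)\|\Delta\|_F^2$ in absolute value. All walks together contribute $O(\|\Delta\|_F^2)$ in absolute value, which lets us discard factors $1+o(1)$ in individual weights.

\emph{Step 3: summation over trees.} Group the double trees by shape, that is, by the walk up to relabeling of its vertices. There are $O(1)$ shapes. For each one, we sum over the injective embeddings of its tree in the graph of $X$ that respect rows and columns. We may include the non-injective homomorphisms as well, since they give walks that are not double trees. Every tree edge other than $e$ and $e'$ carries the square of an entry of $X$. Summing over a leaf attached by such an edge gives a squared row or column norm, which is $1+o(1)$. Remove such leaves for as long as possible.

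If $e=e'$ in the shape, then $j=j'$, so $q=0$. The middle $2p$ steps trace a rooted plane tree with $p$ edges. There are $\mathrm{Cat}_p$ such shapes, and each contributes $(1+o(1))\|\Delta\|_F^2$.

If $e\ne e'$, what remains is a path whose end edges $e$ and $e'$ each carry an entry of $\Delta\circ X$. Summing over its two end vertices produces entries of $\zeta(\Delta)$. The result is a bilinear form in subvectors of $\zeta(\Delta)$, whose matrix is a block of a bounded power of $H\circ H$. Since $H\circ H$ is symmetric and nonnegative with row sums at most $2$, this is $O(\|\zeta(\Delta)\|^2)$.
\end{IEEEproof}

\subsection{Part (c)}

We first remove the row and column scalings from $\Delta$. Let $\Delta'$ be obtained by projecting each row $\Delta_i$ orthogonally to $x_i$. Then $\Delta'P=\Delta P$, and $\Delta'\circ X$ has zero row sums. Its vector $\phi$ of column sums satisfies $\mathbf1^\T\phi=0$ and $\|\phi\|\le(1+o(1))\|\Delta\|_F$. Put $\Delta''=\Delta'-X\diag(\phi)$, so that $\|\Delta''\|_F\le3\|\Delta\|_F$.

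The $j$th column sum of $\Delta''\circ X$ is $o(1)\phi_j$, and its vector of row sums is $-(X\circ X)\phi$. The matrix Bernstein inequality gives $\|X\circ X-r^{-1}\mathbf1\mathbf1^\T\|=o(1)$ w.o.p. Hence
\[
\|\zeta(\Delta'')\|=o(1)\|\Delta\|_F .
\]

Let $f(x)=2(1-x/4)^k$. By dominated convergence we can choose $k$ with $\int f^2d\nu\le\vartheta^2/100$. Take $K=\max(40,10k+10)$, and let $x_0>0$ be such that $f\ge1$ on $[0,x_0]$. Put $W_X=\tau^2(XX^\T+\tau^2I)^{-1}$. Then
\[
W_X\preceq f(XX^\T)^2+(\tau^2/x_0)I .
\]
By~\eqref{eq:dom}, Lemma~\ref{lem:moment} for $p\le2k$, and part (a),
\[
\|W_X^{1/2}\Delta''\|_\Phi^2\le\big(9\vartheta^2/100+36\tau^2/x_0+o(1)\big)\|\Delta\|_F^2 .
\]
Also $\|W_X^{1/2}X\|\le\tau$, so~\eqref{eq:block} gives $\|W_X^{1/2}X\diag(\phi)\|_\Phi\le2\tau\|\Delta\|_F$. Since $\Delta P=(\Delta''+X\diag(\phi))P$, part (c) follows for a small enough constant $\tau$.\done

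\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

We verify the hypotheses of Lemma~\ref{lem:contract}. The constants are chosen in the order $\kappa$, $\beta$, $\theta$, and then $\tau$ and $K$. By Lemma~\ref{lem:init}, we may relabel the rows of $X_0$ and change their signs so that $\Sigma=I$. Then $\|X_0-\sqrt{r/n}\,X\|=o(1)$.

\head{The dictionary error}Put $G=U(U^\T ZZ^\T U)^{-1}U^\T$ and $D=Z^\T G$. Then $\Pi=DZ$ and $D^\T D=G$, and Lemma~\ref{lem:white} gives $cQ\preceq G\preceq CQ$. Let $\Theta$ be the diagonal matrix that scales each row of $Z$ to have inner product one with the corresponding row of $X_0$. Then $\Theta=\sqrt{r/n}\,I+o(1)$. Put $X_*=\Theta Z$ and $D_*=D\Theta^{-1}$. Thus $\Pi=D_*X_*$, $X_*\in X_0+\mathcal T$ and $\|X_*-X_0\|=o(1)$. Since $\tau^{-2}X_0X_0^\T W=I-W$,
\[
D_*-\tilde D=D_*W-\tau^{-2}(\hat\Pi-D_*X_0)X_0^\T W=D_*W+o(1)
\]
for any fixed $\tau\in(0,1)$. We have $W^2\preceq W$ and $W\succeq c\tau^2I$. So for large $r$, $(D_*-\tilde D)^\T(D_*-\tilde D)\preceq\kappa^2W$, with $\kappa$ depending only on $\alpha$ and $M$.

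\head{A feasible kernel}Let $g=\lceil s^K\rceil$, and let $J_0$ be the first $\lfloor r/2\rfloor$ columns. Cover all columns by fixed sets $J_1,\ldots,J_m$ of size $r+g$ that contain $J_0$, with $m=O(1)$. Apply Theorem~\ref{thm:kernel} to each $X_{J_k}$, with a value of $\vartheta$ chosen below. Let $\Phi^{(k)}$ be the resulting scaled kernel projector, padded with zeros, and put
\[
\Phi_*=\Lambda^{-1}\Big(\sum_{k=1}^m\Phi^{(k)}\Big)\Lambda^{-1}.
\]
Then $X_*\Phi_*=0$ and $\tr\Phi_*=O(r)$. Part (a) gives $XX^\T\succeq r^{-2}I$, and $\|\Delta\|_{\Phi_*}\le C\|\Delta\|_F$ for $\Delta\in\mathcal T$.

Let $\Delta\in\mathcal T$, and let $w$ be row $i$ of $\Delta\Lambda^{-1}$. It is nearly orthogonal to $x_i$, so $\dist(w,\R x_i)\ge\|\Delta_i\|/2$. On $J_k$, write $w=t_kx_i+e_k$ with $\|e_k\|$ as small as possible. W.o.p.\ the restriction of $x_i$ to $J_0$ has norm at least $1/2$, so $|t_k-t_1|\le2(\|e_k\|+\|e_1\|)$. It follows that
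\[
\|\Delta_i\|^2/4\le\|w-t_1x_i\|^2\le C\sum_k\|e_k\|^2 .
\]
Summing part (b) over $k$ now gives $\|Q\Delta\|_{\Phi_*}\ge c\|\Delta\|_F$. Since $D_*=\sqrt{n/r}\,D+o(1)$ and $D^\T D\succeq cQ$, there is $\beta=\beta(\alpha,M)>0$ with
\[
\|D_*\Delta\|_{\Phi_*}\ge3\beta\|\Delta\|_F\qquad(\Delta\in\mathcal T).
\]

Put $\theta=\beta/(4\kappa)$. For large $r$ and every $k$, we have $X_0X_0^\T+\tau^2I\succeq\frac\alpha2(X_{J_k}X_{J_k}^\T+\tau^2I)$. So part (c) gives $\|W^{1/2}\Delta\|_{\Phi_*}\le C\vartheta\|\Delta\|_F$. Choose $\vartheta$ with $C\vartheta\le\theta/2$. This fixes $\tau$ and $K$. Then
\[
\|\tilde D\Delta\|_{\Phi_*}\ge\|D_*\Delta\|_{\Phi_*}-\kappa\|W^{1/2}\Delta\|_{\Phi_*}\ge2\beta\|\Delta\|_F ,
\]
and so $\Phi_*\in\mathcal K$.

\head{Accuracy}By Lemma~\ref{lem:contract}, the last iterate is within $O(r\epsilon)$ of $X_*$. Hence $\|\hat Z-\bar Z\|=O(r\epsilon)$. Since $\|\bar Z^+\|=O(r)$ and $\Pi\bar Z^+=D\Gamma$, we get $\|\hat\Pi\hat Z^+-D\Gamma\|=O(r^3\epsilon)$. The matrix $D\Gamma$ has rank $d$, nonzero singular values in $[c,C]$, and the same row space as $U^\T\Gamma$. The Davis--Kahan theorem gives the bound on $\hat Q$.

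\head{Running time}The constraints defining $\mathcal K$ compare quadratic forms on $\mathcal T$ whose coefficients are affine in $\Phi$. They are therefore linear matrix inequalities of order $O(rs)$, and the squared objective is linear. The set $\mathcal K$ lies in a ball of radius $n^2$. Because $\Phi_*$ satisfies both isometry constraints with a factor of two to spare, $\mathcal K$ contains a ball of radius $r^{-2}$ about $\Phi_*+I/r$. The ellipsoid method~\cite{gls} thus finds $\Phi_t$ in time polynomial in $r$ and $\log(1/\epsilon)$. The remaining numerical steps are linear algebra with polynomially bounded condition numbers and inverse spectral gaps. For these, $O(\log(r/\epsilon))$ digits suffice.

The events used above fail with total probability $O(r^{-9})$ and do not involve $\hat\Pi$ or $\epsilon$. The steps of the algorithm commute with signed permutations of the columns, and Lemma~\ref{lem:contract} allows any approximate minimizer $\Phi_t$. This gives the last sentence of the theorem.\done

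\section{Proofs of Theorems~\ref{thm:prod} and~\ref{thm:main}}

By A3 and A5, all widths lie in $[\alpha n,n]$ and $L\le n$. For large $n$, every sparse layer satisfies~\eqref{eq:regime}, with $(r_{\ell+1},r_\ell,s_\ell)$ in place of $(r,n,s)$.

Let $Q_\ell=\proj(A^{(\ell\to L)})$. The projector $Q_{\ell+1}$ is independent of $A^{(\ell)}$. If it has rank $d$ and is incoherent, then w.o.p.\ the same is true of $Q_\ell$, by Lemma~\ref{lem:init} with $\Lambda=I$. Downward induction from A2 proves Theorem~\ref{thm:prod}.

Next we show that w.o.p.\ $\Gamma_\ell=\gamma_\ell\Lambda_\ell$, with a scalar $\gamma_\ell>0$ and $\|\Lambda_\ell-I\|\le\log^{-10}n$. This is true for $\ell=0$. The matrix $\Gamma_\ell$ depends only on $A^{(0)},\ldots,A^{(\ell-1)}$. Given the claim for $\ell$, Bernstein's inequality shows that every squared row norm of $A^{(\ell)}\Lambda_\ell$ is within $O(s_\ell^{-1/2}\log n)$ of the same number $\tr(\Lambda_\ell^2)/r_{\ell+1}\ge1/2$. This gives the claim for $\ell+1$, with no accumulation of error.

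Now condition on all factors except $A^{(\ell)}$. This fixes $Q_{\ell+1}$ and $\Gamma_\ell$. When they have the properties just established, Theorem~\ref{thm:one} applies with $X=A^{(\ell)}$, $Q=Q_{\ell+1}$ and $\Lambda=\Lambda_\ell$. In that application $\bar Z=\bar A^{(\ell)}$ and $\Pi=\proj(A^{(\ell\to L)}\Gamma_\ell)$. A union bound shows that the conclusions hold for all layers with probability at least $1-n^{-6}$.

On this event all factors have full row rank, and the $d$ singular values of $Y$ lie between $n^{-2L}$ and $n^{2L}$. So $\|\hat Q_0-\proj(Y)\|\le\epsilon_0$, provided that $C$ is large compared with $C_1$. By induction on $\ell$, Theorem~\ref{thm:one} gives signed permutations $\Sigma_\ell$ with
\[
\|\hat Q_\ell-\proj(A^{(\ell\to L)}\Gamma_\ell\Sigma_\ell^\T)\|\le n^{4\ell}\epsilon_0,\qquad
\|\hat A^{(\ell)}-\Sigma_{\ell+1}\bar A^{(\ell)}\Sigma_\ell^\T\|\le n^{4\ell+4}\epsilon_0
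\]
for $0\le\ell<L$. Finally, $\bar A^{(L)}=Y(\bar A^{(0)})^+\cdots(\bar A^{(L-1)})^+$, and each pseudoinverse has norm $O(n)$. So the error in $\hat A^{(L)}$ is at most $n^{O(L)}\epsilon_0$. A large $C_1$ keeps the accuracy of every call below $n^{-10}$ and makes all final errors at most $\epsilon$. There are $L\le n$ calls, and $\log(1/\epsilon_0)=O(n\log n+\log(1/\epsilon))$. The running time is therefore polynomial.\done

\section{Proof of Theorem~\ref{thm:lower}}

Let $e_\ell$ be the number of nonzeros of $A^{(\ell)}$. W.o.p.\ no sparse factor has a zero row, and $e_\ell-r_{\ell+1}\ge s_\ell r_\ell/2\ge s_\ell d/2$ for all $\ell<L$. Condition on supports with these properties. The normalized factors range over the product of $\R^{d\times r_L}$ with one sphere for each row of a sparse factor. This manifold has dimension
\[
dr_L+\sum_{\ell<L}(e_\ell-r_{\ell+1})\ge dr_L+\frac d2\sum_{\ell<L}s_\ell>dr_L+d(n-r_L)=dn .
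\]
Given the earlier factors, the rows of $A^{(\ell)}\Gamma_\ell$ have a joint density on their supports. So the law of the normalized factors is absolutely continuous on the manifold.

The map from the normalized factors to $Y\in\R^{dn}$ is analytic. Outside a null set it has locally constant rank, which is at most $dn$. By the constant rank theorem, it is locally a coordinate projection with fibers of positive dimension. An estimator is constant on each fiber, once any internal randomness is fixed. It is therefore correct at only finitely many points of the fiber. By Fubini's theorem, it is correct with probability zero.\done

\end{document}
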